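\documentclass{llncs}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\muL}{\ensuremath{\mu\mathcal{L}}}
\newcommand{\muLp}{\ensuremath{\mu\mathcal{L}_p}}
\newcommand{\muLk}[1]{\ensuremath{\mu\mathcal{L}^{#1}}}
\newcommand{\CTLp}{\ensuremath{\mathrm{CTL}^*_p}}
\newcommand{\live}{\textup{\textsc{live}}}
\newcommand{\adom}{\mathit{adom}}
\newcommand{\fv}{\mathit{fv}}
\newcommand{\DIAM}{\langle-\rangle}
\newcommand{\BOX}{[-]}
\newcommand{\In}{\mathit{In}}
\newcommand{\Dist}{\mathit{Dist}}
\newcommand{\Prompt}{\mathit{Prompt}}
\newcommand{\Fifo}{\mathit{Fifo}}
\newcommand{\Named}{\mathit{Named}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\XX}{\mathsf{X}}
\newcommand{\UU}{\mathbin{\mathsf{U}}}
\newcommand{\true}{\mathtt{true}}
\newcommand{\limp}{\supset}
\newcommand{\ra}{\rightarrow}

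\begin{document}

\title{The Price of Persistence in Bounded\\ Situation Calculus Action Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper, we ask what is lost when quantification across situations is
restricted to objects that persist, as it is in the $\mu$-calculus $\muLp$ for
bounded action theories. This logic is known to distinguish the same systems as
the unrestricted calculus $\muL$. We compare the two formula by formula, over
all theories with at most $b$ active objects per situation, where a theory may
have fluents that the formula does not mention. We show that $\muLp$ is then
strictly weaker for every $b\ge2$. It cannot say that some terminating run keeps
no object for three consecutive situations, although this is a
persistence-preserving linear-time property. More precisely, if what the formula
sees of a situation is confined to a given finite set of finite structures, the
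two calculi are equivalent exactly when all these structures are rigid. In
contrast, for each $b$, $\muL$ captures all of persistence-preserving CTL$^*$
with $2b$ variables exempt from persistence, while $b-3$ such variables do not
suffice. Finally, for each $b$, $\muL$ has Craig interpolation, and no weaker
fragment containing $\muLp$ does.
\end{abstract}

\section{Introduction}\label{sec:intro}

The situation calculus \cite{Reiter01} describes a changing world in first-order
terms, over an infinite supply of objects. De Giacomo, Lesp\'erance and Patrizi
\cite{DLP16} showed that temporal verification is nonetheless decidable for
\emph{bounded} action theories, in which each situation involves a bounded
number of these objects. Their specification language $\muLp$ is a first-order
$\mu$-calculus with a restriction taken from \cite{BCDDM13}: a variable may
follow an object from one situation to the next only while the object
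\emph{persists}, that is, stays in the active domain.

The restriction looks harmless. A theory has no memory of an object that has
left the active domain, so there seems to be nothing to learn by following it.
Accordingly, \cite{DLP16} discusses lifting the restriction as a syntactic
convenience. Calvanese et al.\ \cite{CDMP16,CDMP18} later proved that the
bisimulations associated with $\muLp$ and with the unrestricted calculus $\muL$
coincide on action theories, and concluded that the two logics have the same
expressive power.

But can a given $\muL$ formula actually be rewritten in $\muLp$? The collapse of
the bisimulations tells us that two systems separated by one logic are also
separated by the other. It does not provide one formula that works for all
systems. Yet a requirement is normally written once, in terms of the fluents it
concerns, and then checked against many theories, each with further fluents of
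its own. We therefore fix a bound $b$ on the number of active objects, let the
rewriting depend on $b$, and require it to be correct for all theories that
respect the bound, including those with fluents hidden from the formula.

Our main result is that \emph{such a rewriting does not exist in general, and
that symmetry is the exact obstacle}. Call what a formula sees of a situation
its \emph{view}, and fix a finite set of possible views. Then $\muL$ can be
translated into $\muLp$ if and only if none of these views has a nontrivial
automorphism (Theorem~\ref{th:main}). A single property witnesses every failure:
\begin{quote}
there is a terminating run on which no object is active in three consecutive
situations.
\end{quote}
This is a linear-time property whose only variable obeys the persistence
restriction. So, already for $b=2$, $\muLp$ does not subsume its own linear-time
counterpart, as the propositional $\mu$-calculus does. Hidden fluents are
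essential here: we give a translation into $\muLp$ for all systems whose hidden
part breaks no symmetry of the view (Theorem~\ref{th:transparent}).

We also determine what the missing power amounts to. A variable that outlives
its object learns nothing about that object, but it can be reused as a name for
a new one. With $2b$ such variables a formula can carry its own finite
abstraction, and in this way $\muL$ captures all of persistence-preserving
CTL$^*$ (Theorem~\ref{th:normal}). Linearly many are needed, since $b-3$ do not
suffice to say that some run is first-in first-out (Theorem~\ref{th:count}).
Moreover, for each $b$, the properties of $\muL$ are exactly those that must be
added to $\muLp$ to obtain Craig interpolation (Theorem~\ref{th:interp}).

We proceed as follows. Section~\ref{sec:prelim} recalls bounded action theories
and Section~\ref{sec:logics} defines the logics. Section~\ref{sec:normal} proves
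the normal form with $2b$ variables. Section~\ref{sec:main} proves the main
result. Section~\ref{sec:count} gives the lower bound on variables, and
Section~\ref{sec:interp} deals with interpolation. We discuss related work in
Section~\ref{sec:related} and open questions in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

We use basic action theories in the format of \cite{DLP16}. There are finitely
many relational fluents and action types, with their successor state and
precondition axioms, and a first-order (FO) description of the initial
situation. Fluents without object arguments are called propositions. We fix an
infinite object domain $\Delta$.

A \emph{state} $q$ is an interpretation over $\Delta$ of the
situation-suppressed fluents and of the finitely many constants that the theory
mentions. Its active domain $\adom(q)$ consists of the objects that occur in a
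fluent or interpret a constant. These objects are \emph{live} in $q$. We write
$q\ra q'$ if some action executable in $q$ produces $q'$. Because the axioms are
FO, this relation is \emph{generic}:
\[
q\ra q'\quad\mbox{implies}\quad \pi q\ra\pi q'\qquad
\mbox{for every permutation $\pi$ of $\Delta$.}
\]
Note that $\pi q=q$ whenever $\pi$ fixes $\adom(q)$ pointwise.

Each model of the theory yields a \emph{system} $T=\langle Q,q_0,\ra\rangle$,
where $q_0$ is the state of the initial situation and $Q$ consists of the states
reachable from $q_0$ and their images under permutations. The tree of executable
situations is bisimilar to $T$, with equal interpretations at related nodes, so
we evaluate formulas on $T$. A \emph{run} is a maximal path; it is infinite or
ends in a \emph{dead end}. A system is \emph{$b$-bounded} if each state has at
most $b$ live objects; throughout, $b\ge1$. The bound of \cite{DLP16} counts
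tuples instead. A theory is bounded in that sense if and only if, for some $b$,
all its systems are $b$-bounded.

We will describe systems directly, relying on the following fact.

\begin{lemma}\label{lem:realize}
Let $Q$ be a permutation-closed set of interpretations of finitely many fluents,
each with at most $b$ live objects. Let $\ra$ be a generic relation on $Q$, and
let $q_0\in Q$. Then the system generated by $q_0$ and $\ra$ is, up to renaming
of objects, the only system of some bounded action theory.
\end{lemma}
\begin{proof}
Up to permutations there are finitely many transitions $q\ra q'$. For each,
introduce an action type whose parameters list $\adom(q)\cup\adom(q')$. Its
precondition says that the parameters are distinct and that the true facts are
exactly those of $q$. The successor state axioms make exactly the facts of $q'$
true. The initial description says that the state is isomorphic to $q_0$. \qed
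\end{proof}

A formula uses a finite set $\F$ of fluents and is evaluated on systems that have
at least these fluents. Any others are \emph{hidden}. The \emph{view} of a state
$q$ is the $\F$-structure with universe $\adom(q)$ and the relations given by
$q$. A structure is \emph{rigid} if its only automorphism is the identity.

\section{Expressing Properties with and without Persistence}\label{sec:logics}

Let $\varphi$ range over FO formulas built from $\F$, equality, and the predicate
$\live$, which denotes the active domain. We do not use constants in formulas, as
unary fluents can stand for them. The logic $\muL$ is given by
\[
\Phi::=\varphi\mid\neg\Phi\mid\Phi_1\land\Phi_2\mid\exists x.\Phi\mid
\DIAM\Phi\mid Z\mid\mu Z.\Phi ,
\]
with $Z$ occurring positively, and with the usual abbreviations, including
$\BOX$ and $\nu$. The formula $\DIAM\Phi$ says that $\Phi$ holds in some
successor. As in \cite{DLP16}, a predicate variable $Z$ has no arguments and
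denotes a set of states, and the free individual variables of $\mu Z.\Phi$ are
parameters of the fixpoint. We assume that bound variables are renamed apart, and
we treat the FO leaves $\varphi$ as atomic. For a subformula $\Psi$ of a
sentence, $\fv(\Psi)$ consists of the free individual variables of $\Psi$
together with, recursively, $\fv$ of the binder of each predicate variable free
in $\Psi$.

A modality is \emph{guarded by $\vec x$} if it occurs as
$\live(\vec x)\land\DIAM\Psi$ or $\live(\vec x)\limp\DIAM\Psi$, or likewise with
$\BOX$. Here $\live(\vec x)$ says that all of $\vec x$ are live. In $\muLp$, each
modality is guarded by all of $\fv(\Psi)$, and quantifiers outside the leaves
range over live objects. We measure the distance between the two logics as
follows.

\begin{definition}
A $\muL$ sentence is in $\muLk{k}$ if its variables can be divided into
\emph{persistent} and \emph{exempt} ones so that each modality $\DIAM\Psi$ or
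$\BOX\Psi$ is guarded by all persistent variables in $\fv(\Psi)$, and each set
$\fv(\Psi)$, for $\Psi$ a subformula, has at most $k$ exempt variables.
\end{definition}
Thus $\muLp\subseteq\muLk{0}\subseteq\muLk{1}\subseteq\cdots$, and the union is
$\muL$.

We also use a persistence-preserving version of CTL$^*$, in the style of the
linear-time logic of \cite{CDMP22}. The formulas of $\CTLp$ are
\[\begin{array}{l}
\alpha::=\varphi\mid\neg\alpha\mid\alpha_1\land\alpha_2\mid
\exists x.\live(x)\land\alpha\mid{}\\
\hspace{2.5em}\live(\vec x)\land\XX\alpha\mid
(\live(\vec x)\land\alpha_1)\UU\alpha_2\mid\EE\alpha ,
\end{array}\]
where $\vec x$ lists the free variables of the operands. They are evaluated on
runs as usual, with $\XX\alpha$ false at a dead end. A sentence is a closed
formula $\EE\alpha$.

\begin{example}
The sentence
\[
\Prompt\;=\;\EE\Big[\big(\neg\exists x.\live(x)\land
\XX(\live(x)\land\XX\,\live(x))\big)\UU\neg\XX\,\true\Big]
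\]
says that some run reaches a dead end with no object live in three consecutive
states. If the live objects are the items in a warehouse, it says that the work
can be finished without any item sitting through two actions.
\end{example}

\begin{example}
Let $\In(\vec x)$ stand for $\forall y.\live(y)\limp\bigvee_i y=x_i$. With
$\vec x=x_1,\ldots,x_b$, let $\Fifo_b=\EE\neg(\true\UU\beta)$, where $\beta$ is
\[\begin{array}{l}
\exists\vec x.\ \live(\vec x)\land\In(\vec x)\land
\XX\,\exists y.\ \live(y)\land\bigwedge_i y\ne x_i\land{}\\
\hspace{10em}\big(\live(x_1,y)\UU(\live(x_1)\land\neg\live(y))\big).
\end{array}\]
On $b$-bounded systems, $\Fifo_b$ says that on some run no object leaves the
active domain while an object that has been there longer stays.
\end{example}

Our proofs use the standard \emph{evaluation game} of a $\muL$ sentence in
negation normal form \cite{BS07,KL19}. A position is a triple $(\Psi,v,q)$ of a
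subformula, a valuation of $\fv(\Psi)$, and a state. Verifier moves at $\lor$,
$\exists$ and $\DIAM$, and Refuter at $\land$, $\forall$ and $\BOX$. A fixpoint
formula leads to its body, and a predicate variable to its binder. We treat a
guarded modality as one construct. FO leaves and modalities whose guard fails are
terminal, with the evident winner, and a player who cannot move loses. Verifier
wins an infinite play if the outermost predicate variable seen infinitely often
is bound by $\nu$. This is a parity game, hence determined \cite{Zielonka98}, and
the sentence holds if and only if Verifier wins from the initial position.

We call a position \emph{true} if Verifier wins from it and \emph{false}
otherwise. Two facts will be used repeatedly.
\begin{description}
\item[(G1)] Permutations of $\Delta$ preserve the truth of positions.
\item[(G2)] Let $q$ and $q'$ have the same view. If $(\Psi,v,q)$ and
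$(\Psi,v,q')$ have the same truth value whenever $\Psi$ is a modality, then they
do for all $\Psi$ and $v$.
\end{description}
The first follows from genericity. For the second, stop the game at the first
modality and award the play according to the truth of that position. This does
not change the winners, and the stopped games at $q$ and $q'$ are the same.

\section{A Normal Form by Reusing Objects}\label{sec:normal}

We begin with the positive side of dropping persistence.

\begin{theorem}\label{th:normal}
Given $b$ and a sentence of $\muL$ or $\CTLp$ over $\F$, one can compute a
sentence $\exists x_1\ldots\exists x_{2b}.\Psi$ of $\muLk{2b}$ over $\F$ that is
equivalent to it on $b$-bounded systems, where $\Psi$ has no quantifier outside
its FO leaves.
\end{theorem}

We first recall the finite abstractions of \cite{DLP16}, in a form adapted to
views. Then we show that each sentence can be read off any abstraction by a
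propositional formula. Lastly, we use the $2b$ variables to define an abstraction
inside the system.

\subsection{Abstractions}

Fix $b$ and $\F$, and let $n=2b$ and $[n]=\{1,\ldots,n\}$. A \emph{label} is an
$\F$-structure whose universe is a subset of $[n]$ of size at most $b$. We encode
labels by propositions $\live_i$ and $F_{i_1\ldots i_r}$, and consider pointed
Kripke structures $K$ in which each node $p$ has a label, with universe $L(p)$.

We say that $K$ is an \emph{abstraction} of $T$ if there is a set $B$ of triples
$(p,e,q)$, where $e$ is an isomorphism from the label of $p$ onto the view of
$q$, such that some triple relates the initial node to $q_0$ and the following
holds. For $(p,e,q)\in B$, each edge $p\ra p'$ is matched by a transition
$q\ra q'$, and each $q\ra q'$ by an edge $p\ra p'$, so that $(p',e',q')\in B$ for
some $e'$ for which $e\cup e'$ is an injective function. This is the
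persistence-preserving bisimulation of \cite{BCDDM13,DLP16}, applied to views. By
genericity we may assume that $(p,e,q)\in B$ implies $(p,\pi e,\pi q)\in B$.

\begin{lemma}\label{lem:abs}
\emph{(i)} Let $T$ be $b$-bounded and let $d:[n]\to\Delta$ be an injection whose
image contains $\adom(q_0)$. The states whose live objects lie in this image,
with the transitions between them and with $d(i)$ renamed to $i$ in their views,
form a finite abstraction $T|d$ of $T$.
\emph{(ii)} Every finite $K$ is an abstraction of a $b$-bounded system $T_K$.
\end{lemma}
\begin{proof}
(i) Take all triples $(p,(\pi d)|_{L(p)},\pi p)$. An edge $p\ra p'$ is matched by
$\pi p\ra\pi p'$. Conversely, let $\pi p\ra q'$. Since $n=2b$, some permutation
$\rho$ fixes $\adom(p)$ pointwise and moves the live objects of $\pi^{-1}q'$ into
the image of $d$. Put $p'=\rho\pi^{-1}q'$. Then $p\ra p'$, and the isomorphisms
for $p$ and $p'$ can both be taken to be restrictions of the injection
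$\pi\rho^{-1}d$.

(ii) The states of $T_K$ are pairs $(p,e)$ with $e:L(p)\to\Delta$ injective. The
fluents in $\F$ are transported along $e$, and a hidden proposition records $p$.
Hidden unary fluents $R_1,\ldots,R_n$ record $e$: $R_i$ holds of $e(i)$ alone if
$i\in L(p)$, and is empty otherwise. Put $(p,e)\ra(p',e')$ if $p\ra p'$ and
$e\cup e'$ is an injective function, and start at any pair over the initial node.
Apply Lemma~\ref{lem:realize}, and take the triples $(p,e,(p,e))$. \qed
\end{proof}

\subsection{From Sentences to Propositional Formulas and Back}

\begin{lemma}\label{lem:prop}
For each sentence $\Phi$ of $\muL$ or $\CTLp$ over $\F$, one can compute a
propositional $\mu$-calculus formula $\Phi^\circ$ such that, for every
$b$-bounded $T$ and every abstraction $K$ of $T$, we have $T\models\Phi$ if and
only if $K\models\Phi^\circ$.
\end{lemma}
\begin{proof}
Below, an FO leaf is evaluated on a label after padding it with infinitely many
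non-live elements. This is effective \cite{DLP16}.

Let $\Phi\in\muL$ have $k$ variables, read its guards as ordinary subformulas,
and let $\Omega=[n+k]$. Define a game on positions $(\Psi,w,p)$, with
$w:\fv(\Psi)\to\Omega$, like the evaluation game but with two changes.
Quantifiers range over $\Omega$. At a modality, the owner picks an edge
$p\ra p'$ and also a permutation $\rho$ of $\Omega$ that fixes $L(p)$ pointwise,
and the play goes on at $p'$ with valuation $\rho w$. This is the acceptance game
of an alternating parity automaton with finitely many states $(\Psi,w)$. Let
$\Phi^\circ$ be an equivalent $\mu$-calculus formula \cite{Wilke01}.

Relate $(\Psi,w,p)$ to $(\Psi,v,q)$ if some injection $f:\Omega\to\Delta$
satisfies $v=fw$ and $(p,e,q)\in B$, where $e=f|_{L(p)}$. Related leaves have the
same truth value, so it suffices to match moves in both directions. Boolean and
fixpoint moves are immediate. At a quantifier, an index $i$ is matched by $f(i)$.
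An object outside the image of $f$ is matched after redefining $f$ at an index
outside $L(p)$ and the image of $w$.

Consider a move $q\ra q'$, and match it in $B$ by $p\ra p'$ and $e'$. Extend
$e\cup e'$ to an injection $f':\Omega\to\Delta$ whose image contains that of $v$,
and put $w'=f'^{-1}v$. The map $f'^{-1}f$ is defined and injective on $L(p)$ and
the image of $w$, and is the identity on $L(p)$. So it extends to a permutation
$\rho$ with $w'=\rho w$, as required.

Conversely, consider a move given by $\rho$ and $p\ra p'$, and match the edge in
$B$ by $q\ra q'$ and $e'$. The injection $f'=f\rho^{-1}$ extends $e$. Choose a
permutation $\pi$ of $\Delta$ such that $\pi(e\cup e')$ is a restriction of $f'$.
It fixes $\adom(q)$ pointwise, so $q\ra\pi q'$. Also $(p',\pi e',\pi q')\in B$
and $f'\rho w=v$, so $f'$ relates the new positions.

Now let $\Phi\in\CTLp$. For a valuation $w$ into $[n]$, ground each subformula
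$\alpha$ to a propositional CTL$^*$ formula $\alpha^w$: quantifiers become
disjunctions over $[n]$, and a leaf becomes the disjunction of the labels that
satisfy it. Say that runs $(p_i)$ and $(q_i)$ of equal length \emph{match} if
$(p_i,e_i,q_i)\in B$ with each $e_i\cup e_{i+1}$ an injective function. From a
triple in $B$, each run on one side has a matching run on the other.

We claim that, for matching runs and any injection $f:[n]\to\Delta$ extending
$e_i$, $\alpha$ holds at time $i$ under $fw$ if and only if $\alpha^w$ holds at
time $i$. In the induction on $\alpha$, only $\XX$ and $\UU$ need comment. Their
guard holds at time $i$ on both sides or on neither. If it holds, then $w$ maps
the free variables into $L(p_i)$. An injection extending $e_i\cup e_{i+1}$ then
gives them the same values as $f$, and can replace $f$ at time $i+1$. For $\UU$
we repeat this while the guard holds. Finally, propositional CTL$^*$ translates
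into the $\mu$-calculus \cite{Dam94}, dead ends being treated as leading to a
marked sink. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:normal}]
Let $\vec x=x_1,\ldots,x_n$, and let $\Dist(\vec x)$ say that these are pairwise
distinct. For a propositional formula $\chi$, obtain $\chi(\vec x)$ by replacing
$\live_i$ with $\live(x_i)$, $F_{i_1\ldots i_r}$ with
$F(x_{i_1},\ldots,x_{i_r})$, and $\DIAM\psi$ with $\DIAM(\In(\vec x)\land\psi)$,
and dually for $\BOX$. Put
\[
\chi^\bullet\;=\;\exists\vec x.\ \Dist(\vec x)\land\In(\vec x)\land\chi(\vec x).
\]
Then $T\models\chi^\bullet$ if and only if $T|d\models\chi$ for some $d$ as in
Lemma~\ref{lem:abs}(i). By Lemmas~\ref{lem:abs} and~\ref{lem:prop},
$(\Phi^\circ)^\bullet$ is equivalent to $\Phi$ on $b$-bounded systems. \qed
\end{proof}

\section{When Persistence Can Be Assumed}\label{sec:main}

We can now state the main result.

\begin{theorem}\label{th:main}
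Let $\V$ be a finite set of finite $\F$-structures. Consider the systems,
possibly with hidden fluents, all of whose views are isomorphic to members of
$\V$. The following are equivalent.
\begin{enumerate}
\item Every member of $\V$ is rigid.
\item Every $\muL$ sentence over $\F$ is equivalent on these systems to a $\muLp$
sentence over $\F$.
\item $\Prompt$ is equivalent on these systems to a $\muLp$ sentence over $\F$.
\end{enumerate}
\end{theorem}

That 2 implies 3 follows from Theorem~\ref{th:normal}. In
Section~\ref{sec:transparent} we show that 1 implies 2. The remaining subsections
show that 3 implies 1. We isolate a limitation of persistent variables
(Section~\ref{sec:anchor}), build from any non-rigid view two systems that differ
on $\Prompt$ (Section~\ref{sec:two}), and prove that a given $\muLp$ sentence
cannot separate them (Section~\ref{sec:conflicts}).

\subsection{Transparent Systems}\label{sec:transparent}

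A system is \emph{transparent} if every automorphism of the view of a state also
preserves its hidden fluents and its constants. This holds when all views are
rigid. It also holds when the theory mentions no constants and only propositions
are hidden.

\begin{theorem}\label{th:transparent}
For each $b$, every sentence $\Phi$ of $\muL$ or $\CTLp$ over $\F$ is equivalent
on transparent $b$-bounded systems to a $\muLp$ sentence over $\F$.
\end{theorem}
\begin{proof}
Given $T$, let $K$ have the nodes $(\ell,q)$, labeled $\ell$, where $\ell$ is a
label isomorphic to the view of $q$. Put $(\ell,q)\ra(\ell',q')$ if $q\ra q'$ and
there are isomorphisms $e_1$ and $e'$ from $\ell$ and $\ell'$ onto the two views
with $e_1\cup e'$ an injective function.

With any initial node $(\ell,q_0)$, this is an abstraction of $T$. Take all
triples $((\ell,q),\pi e,\pi q)$, where $e$ is an isomorphism from $\ell$ onto
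the view of $q$. A transition $\pi q\ra\pi q'$ is matched by naming the new
objects of $q'$ with indices not used in $\ell$, which exist since $n=2b$.
Conversely, take an edge witnessed by $e_1$ and $e'$. By transparency, some
permutation $\sigma$ has $\sigma q=q$ and $\sigma e_1=e$. The edge is then matched
by $\pi q\ra\pi\sigma q'$ and $\pi\sigma e'$.

It remains to evaluate $\Phi^\circ$ on $K$ in $\muLp$. For a label $\ell$ with
universe $L$, let $\vec x_L=(x_i)_{i\in L}$, and let the FO formula $D_\ell$ say
that $i\mapsto x_i$ is an isomorphism from $\ell$ onto the current view. We
translate each $\chi$ into formulas $\chi_\ell$ without free individual variables
such that, at each node $(\ell,q)$, $\chi$ holds if and only if $\chi_\ell$ holds
in $q$. Propositions become truth values, and Boolean connectives are kept. The
formula $(\DIAM\chi)_\ell$ is the disjunction, over all labels $\ell'$ with
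universe $L'$, of
\[
\exists\vec x_L.\ D_\ell\land\live(\vec x_L)\land
\DIAM\big((\exists\vec x_{L'\setminus L}.\,\Dist(\vec x_{L\cup L'})\land D_{\ell'})
\land\chi_{\ell'}\big).
\]
A fixpoint on $Z$ becomes a simultaneous fixpoint on finitely many variables
$Z_\ell$, which Beki\'c's principle turns into nested ordinary ones \cite{AN01}.
These fixpoints have no parameters, and all quantifiers can be restricted to live
objects, so the result is in $\muLp$. By Lemma~\ref{lem:prop}, $\Phi$ is
equivalent to $\bigvee_\ell((\exists\vec x_L.D_\ell)\land(\Phi^\circ)_\ell)$. \qed
\end{proof}

\subsection{Passing from One Object to Another}\label{sec:anchor}

A formula can hold one object, pick up a second, and release the first. The next
lemma says that persistent variables can do so only a bounded number of times,
unless at some point all of them are released.

\begin{lemma}\label{lem:anchor}
Let $\Phi\in\muLk{k}$ have at most $t$ variables. Consider a finite segment of a
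play in which, at every position $(\Psi,v,q)$, the set $\fv(\Psi)$ contains a
persistent variable. Then the modal moves of the segment split into at most $t$
consecutive groups such that, for each group, one object is live in all the
states from which its moves start.
\end{lemma}
\begin{proof}
The variables in $\fv(\Psi)$ are bound at ancestors of $\Psi$ in the syntax tree.
Call the outermost persistent one the \emph{anchor} of the position. A move may
remove variables from $\fv$, and leaves the values of the others unchanged. Only
a quantifier move can add a variable, and that variable is bound below all those
already present. In particular, going from a predicate variable to its binder
does not change $\fv$. So at each move the anchor either stays, with the same
value, or gives way to a variable bound strictly deeper. Group the modal moves by
their anchor. The guards make its value live wherever such a move starts. \qed
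\end{proof}

\subsection{Two Systems That Differ on $\Prompt$}\label{sec:two}

Let $S$ be a finite non-rigid $\F$-structure, and let $O$ be an orbit of its
automorphism group with at least two elements. A \emph{scene} $A$ is a copy of
$S$ on objects of $\Delta$ together with a clock value modulo $3$, stored in new
propositions $C_0,C_1,C_2$. The clock is needed only for
Corollary~\ref{cor:ctl}. Let $O(A)$ be the image of $O$ in $A$; it does not
depend on the isomorphism used.

Write $A\leadsto_x A'$ if the clock advances by one, $x$ is the only object
common to $A$ and $A'$, and $x\in O(A)\cap O(A')$. We call $x$ the
\emph{survivor}. For each $A$ and each $x\in O(A)$ there is such an $A'$.

Fix integers $H\ge N\ge1$, and let $W=\{H-N+1,\ldots,H\}$. The main states are
triples $(A,m,h)$ of a scene, a \emph{mark} $m\in O(A)$, and a \emph{height}
$h\in\{0,\ldots,H\}$. There are also states $(A,+)$, $(A,-)$ and
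$(A,\mathit{end})$. For each $A\leadsto_x A'$ we have the following transitions.
\begin{description}
\item[(T1)] $(A,m,h)\ra(A',m',h')$, if $h\ge1$, $h'\in\{h-1\}\cup W$, and $x=m$
or $m'=x$.
\item[(T2)] $(A,m,0)\ra(A',\mathit{end})$, if $x=m$.
\item[(T3)] $(A,+)\ra(A',m',H)$ for $m'\ne x$, and $(A,-)\ra(A',x,H)$.
\end{description}
In (T1), the height drops by one or jumps to the top range $W$. If the marked
object survives, the next mark can be chosen freely; otherwise the survivor gets
the mark.

The mark and the universe of the scene are stored in hidden unary fluents. The
height and the tags $+,-,\mathit{end}$ are stored in hidden propositions. Fix a
scene $A_0$ with clock value $1$. By Lemma~\ref{lem:realize}, we get systems
$T^+$ and $T^-$ with initial states $(A_0,+)$ and $(A_0,-)$. All their views over
$\F$ are isomorphic to $S$.

\begin{lemma}\label{lem:differ}
$T^+$ satisfies $\Prompt$ and $T^-$ does not.
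\end{lemma}
\begin{proof}
A run witnesses $\Prompt$ if and only if it reaches some $(A,\mathit{end})$ and
consecutive steps have different survivors. In $T^+$, after the first step the
mark differs from the last survivor. We maintain this by letting the mark
survive, choosing a different new mark, and lowering the height. At height $0$ we
use (T2).

In $T^-$, after the first step the mark is the last survivor. A witness must let
another object survive, so by (T1) the new mark is again the last survivor. Hence
a witness can never use (T2). \qed
\end{proof}

Nothing stops a persistent variable from following one object all the way down
and testing whether it is marked. When it survives, a marked object \emph{can}
become unmarked, and an unmarked one \emph{must} become marked. But this test
alternates between $\DIAM$ and $\BOX$, so the player who is about to lose can
always jump back to the top. If instead one player makes all the moves, the test
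has to pass to a new object at each step, which Lemma~\ref{lem:anchor} forbids.
We now show that every $\muLp$ sentence faces this dilemma.

\subsection{The Mark Cannot Be Found}\label{sec:conflicts}

Fix a sentence $\Phi\in\muLk{0}$ over $\F\cup\{C_0,C_1,C_2\}$ with at most
$t\ge1$ variables. Consider the quadruples $(\Psi,v,A,m)$, where $\Psi$ is a
subformula, $v$ a valuation of $\fv(\Psi)$, $A$ a scene, and $m\in O(A)$. They
fall into finitely many orbits under the permutations of $\Delta$. Let $N$ be the
number of permutation-closed sets of quadruples. It depends only on $\Phi$ and
$S$. Carry out the construction above with this $N$ and with
\[
H=2N+2t+1,\qquad\mbox{so that}\qquad\min W=N+2t+2 .
\]
Let $\tau_h$ be the set of quadruples $(\Psi,v,A,m)$ for which the position
$(\Psi,v,(A,m,h))$ is true.

\begin{lemma}\label{lem:heights}
For each height $g\ge N$ there is $h\in W$ with $\tau_h=\tau_g$.
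\end{lemma}
\begin{proof}
By (G1), two of $\tau_0,\ldots,\tau_N$ coincide. By (T1) and (G2),
$\tau_i=\tau_j$ implies $\tau_{i+1}=\tau_{j+1}$ for $i,j<H$. So from index $N$ on
the sequence is periodic, with period at most $N$, and $W$ covers a full period.
\qed
\end{proof}

A \emph{conflict} is a tuple $(\Psi,v,A,m^+,m^-,h)$ with $h\in W$ such that
$(\Psi,v,A,m^+)\in\tau_h$ and $(\Psi,v,A,m^-)\notin\tau_h$. In particular,
$m^+\ne m^-$.

\begin{lemma}\label{lem:conflict}
There are no conflicts.
\end{lemma}
\begin{proof}
Suppose that there is one. We define a parity game $\G$ whose positions are the
conflicts, and show that neither player can win it.

\smallskip\noindent\emph{The game.}
Owners and the winning condition are read off $\Psi$, as in the evaluation game.
The moves from $(\Psi,v,A,m^+,m^-,h)$ are the following, each allowed only if it
leads to a conflict.
\begin{itemize}
\item A non-modal move changes $(\Psi,v)$ as in the evaluation game.
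\item At a $\DIAM$ with operand $\Psi'$, Verifier picks $A\leadsto_{m^+}A'$,
$m'\in O(A')$ and $h'\in W$, and moves to $(\Psi',v,A',m',m^+,h')$.
\item At a $\BOX$ with operand $\Psi'$, Refuter picks $A\leadsto_{m^-}A'$,
$m'\in O(A')$ and $h'\in W$, and moves to $(\Psi',v,A',m^-,m',h')$.
\end{itemize}
Here and below, $v$ is restricted to the relevant variables.

Every conflict has a move. Indeed, $\Psi$ is neither a leaf nor a modality whose
guard fails, because these do not depend on the mark. At $\lor$ or $\exists$,
some choice is true with mark $m^+$ and all choices are false with mark $m^-$.
The cases of $\land$ and $\forall$ are dual, and fixpoint moves preserve truth
values.

At a $\DIAM$, the state $(A,m^+,h)$ has a successor $(A',m',g)$, with some
survivor $x$, such that $(\Psi',v,A',m')\in\tau_g$. Since $g\ge N$, there is
$h'\in W$ with $\tau_{h'}=\tau_g$. By (T1), $(A',x,h')$ is a successor of
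$(A,m^-,h)$, so $(\Psi',v,A',x)\notin\tau_{h'}$. Hence $m'\ne x$, and (T1) forces
$x=m^+$. This gives a move in $\G$. The case of $\BOX$ is dual.

\smallskip\noindent\emph{Both modalities keep occurring.}
At a conflict, $\fv(\Psi)$ is nonempty. Otherwise, an automorphism of $A$ taking
$m^+$ to $m^-$, extended to $\Delta$, would contradict (G1). All variables are
persistent, and a play of $\G$, read with the marks $m^+$, is a play of the
evaluation game. So Lemma~\ref{lem:anchor} applies to all its finite segments.

The survivor of a $\DIAM$ move becomes the new $m^-$. If the next modal move is
again a $\DIAM$ move, its survivor is the new $m^+$, a different object. Thus no
object is live at the start of three successive modal moves that are all $\DIAM$
moves. By Lemma~\ref{lem:anchor}, a play of $\G$ has at most $2t$ $\DIAM$ moves
without a $\BOX$ move between them. Symmetrically, it has at most $2t$ $\BOX$
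moves without a $\DIAM$ move between them.

\smallskip\noindent\emph{Neither player wins.}
Suppose that Verifier has a winning strategy in $\G$ from a conflict
$(\Psi,v,A,m^+,m^-,h)$. We show that she wins the evaluation game from the false
position $(\Psi,v,(A,m^-,h))$, which is absurd.

If Refuter ever moves to a true position, she switches to a winning strategy from
there. Until then she maintains a shadow play in $\G$, consistent with her
strategy, with this invariant: when the shadow play is at
$(\Psi,v,A,m^+,m^-,h)$, the real play is at $(\Psi,v,(A,m^-,g))$, where
\[
\tau_g=\tau_h\qquad\mbox{and}\qquad g\ge\min W-j .
\]
Here $j$ counts the $\BOX$ moves since the last $\DIAM$ move, or since the start.
As $j\le2t$, we have $g\ge N+2$, so all real transitions are of type (T1).
\begin{itemize}
\item Fixpoint moves and her own non-modal moves are copied from the shadow play.
\item If Refuter makes a non-modal move to a false position, it is also a move in
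$\G$, because all his choices are true with mark $m^+$.
\item At a $\DIAM$, her strategy picks $A\leadsto_{m^+}A'$, $m'$ and $h'\in W$. In
the real play she moves to $(A',m^+,h')$. This is allowed by (T1), since the
survivor gets the mark.
\item At a $\BOX$, let Refuter move to a false position at $(A',m',g')$, with
survivor $x$. Since $g'\ge N$, there is $h'\in W$ with $\tau_{h'}=\tau_{g'}$. The
state $(A',x,h')$ is a successor of $(A,m^+,h)$, so
$(\Psi',v,A',x)\in\tau_{h'}$. Hence $m'\ne x$, and (T1) forces $x=m^-$. So the
shadow play can move to $(\Psi',v,A',m^-,m',h')$. Also $g'\ge\min W-j-1$.
\end{itemize}
In each case the invariant is kept. If Refuter never moves to a true position,
the two plays are infinite and visit the same sequence of subformulas. Verifier
wins the shadow play, and therefore the real one.

Exchanging the players, the modalities, true and false, and $m^+$ and $m^-$ shows
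that Refuter has no winning strategy in $\G$ either. This contradicts the
determinacy of parity games. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
It remains to show that 3 fails if some $S\in\V$ is not rigid. Given a $\muLp$
sentence $\Phi$, build $T^+$ and $T^-$ as above. By (T3), the successors of
$(A_0,+)$ and of $(A_0,-)$ range over the same scenes, all at height $H\in W$. By
Lemma~\ref{lem:conflict}, truth at this height does not depend on the mark. So by
(G2), $T^+$ and $T^-$ agree on $\Phi$. By Lemma~\ref{lem:differ}, they disagree on
$\Prompt$. \qed
\end{proof}

\begin{corollary}\label{cor:b}
On $b$-bounded systems, $\muL$ and $\muLp$ are equally expressive if $b=1$. If
$b\ge2$, then $\Prompt$ is expressible in $\muL$ and not in $\muLp$.
\end{corollary}
\begin{proof}
Structures with at most one element are rigid. For any $\F$, the two-element
structure with empty relations is not. \qed
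\end{proof}

Very little of $\muL$ is needed to leave $\muLp$. Recall that FO-CTL
\cite{BLP14} quantifies over live objects but does not require them to persist.

\begin{corollary}\label{cor:ctl}
Some FO-CTL sentence with two variables is not equivalent on $2$-bounded systems
to any $\muLp$ sentence.
\end{corollary}
\begin{proof}
Let $\theta=(\live(x)\equiv\neg C_2)\land(\live(y)\equiv\neg C_0)$, and consider
\[
\exists x\exists y.\ \live(x,y)\land
\EE\big[\theta\UU(\theta\land\neg\EE\XX\,\true)\big].
\]
Let $S$ have two elements and empty relations. Along a run that satisfies
$\theta$, the scenes have the universes
$\{x,y\},\{y,u\},\{u,x\},\{x,y\},\{y,u'\},\ldots$, with
$u,u',\ldots\notin\{x,y\}$. Consecutive survivors differ, so the sentence fails
in $T^-$. The run built for $T^+$ in Lemma~\ref{lem:differ} can be chosen of this
form, so the sentence holds there. Lemma~\ref{lem:conflict} allowed $\Phi$ to
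mention the clock, so we conclude as before. \qed
\end{proof}

\section{Counting Exempt Variables}\label{sec:count}

One might hope to repair $\muLp$ by exempting a fixed number of variables. We now
show that this is impossible, and that the number $2b$ in
Theorem~\ref{th:normal} is asymptotically optimal within a factor of two.

\begin{theorem}\label{th:count}
Let $b\ge3$. No sentence of $\muLk{b-3}$ is equivalent to $\Fifo_b$ on
$b$-bounded systems, even on those without infinite runs.
\end{theorem}
\begin{proof}
Let $\Phi\in\muLk{b-3}$ have at most $t$ variables, and put $r=2t+1$. An
\emph{orientation} of a set of $b$ objects is a class of its enumerations modulo
even permutations. Each such set has two orientations, $\omega$ and $-\omega$. We
define systems $T^\varepsilon$, for $\varepsilon\in\{+,-\}$, whose runs have three
phases.
\begin{itemize}
\item \emph{Entry.} A state consists of $\varepsilon$ and a list of fewer than $b$
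distinct objects, initially empty. A step appends a new object. If this gives a
list of length $b$, with orientation $\omega$, the step leads to the state
$(\varepsilon\omega,P,r)$, where $P$ is the set of all $b$ objects.
\item \emph{Rounds.} In a state $(\omega,P,c)$ with $c\ge1$, a step picks $x\in P$
and a non-live $y$, substitutes $y$ for $x$ in $\omega$, and removes $x$ from $P$.
If $P$ becomes empty, the same step resets it to all $b$ live objects and
decreases $c$.
\item \emph{Exit.} In a state $(\omega,P,0)$, a step picks
$(a_1,\ldots,a_b)\in\omega$ and leads to the list $(a_2,\ldots,a_b)$. Each further
step drops the first entry. The empty list is a dead end.
\end{itemize}
All these data, and the phase, are kept in hidden fluents, with a $b$-ary one for
$\omega$. The fluents of $\Phi$ are empty. Lemma~\ref{lem:realize} applies.

At most one object arrives and at most one leaves in each step. So a run
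witnesses $\Fifo_b$ if and only if the object that leaves is always the oldest.
On such a run, each round replaces the objects from the oldest to the youngest.
Thus, whether the enumeration by age belongs to the current orientation is the
same after each round as before it. It does so at the start exactly when
$\varepsilon=+$, and the exit phase can follow the order of age exactly when it
does so at the end. Hence $T^+\models\Fifo_b$ and $T^-\not\models\Fifo_b$.

We claim that $(\Psi,v,(\omega,P,r))$ and $(\Psi,v,(-\omega,P,r))$ have the same
truth value when $P$ is the set of all live objects. Suppose that the first is
true and the second false. Let Verifier follow a winning strategy from the first
and Refuter one from the second, and copy each move into the other play. The
first play stays true and the second false, and their states differ only in the
sign of the orientation. They have the same views and visit the same subformulas.
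If they ended, or went on forever, while $c\ge1$, they would have the same
winner. So both make the $rb$ modal moves that lead to $c=0$.

Suppose that at some point on the way $\fv(\Psi)$ had at most $b-3$ variables.
Then three live objects would not be values of $v$, and two of them would be both
in $P$ or both outside $P$. Their transposition would map one position to the
other, contradicting (G1). Hence $\fv(\Psi)$ always contains a persistent
variable. An object that arrives in one round leaves in the next, so no object is
live at the start of more than $2b$ successive moves. Lemma~\ref{lem:anchor}
gives $rb\le2bt$, a contradiction. This proves the claim.

By (G2) and backward induction on the length of the list, entry states that
differ only in $\varepsilon$ agree on all positions. So $T^+$ and $T^-$ agree on
$\Phi$. \qed
\end{proof}

By Theorem~\ref{th:normal}, $\Fifo_b$ is expressible in $\muL$ on $b$-bounded
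systems. So the least $k$ for which $\muLk{k}$ captures $\muL$ on these systems
lies between $b-2$ and $2b$.

\section{Interpolation}\label{sec:interp}

It is observed in \cite{DLP16} that auxiliary fluents used as registers can often
stand in for quantification across situations. We now see that they can do so for
every $\muL$ sentence, and that this characterizes $\muL$ in terms of $\muLp$.

Write $\Phi_1\models_b\Phi_2$ if $\Phi_1$ implies $\Phi_2$ on all $b$-bounded
systems that have the fluents of both. An \emph{interpolant} is a sentence
$\Theta$ with $\Phi_1\models_b\Theta\models_b\Phi_2$ that uses only fluents common
to $\Phi_1$ and $\Phi_2$, besides equality and $\live$.

\begin{theorem}\label{th:interp}
Fix $b$.
\begin{enumerate}
\item Every entailment $\Phi_1\models_b\Phi_2$ between $\muL$ sentences has an
interpolant in $\muL$.
\item For every $\muL$ sentence $\Phi$, there is an entailment
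$\Phi_1\models_b\Phi_2$ between $\muLp$ sentences all of whose $\muL$ interpolants
are equivalent to $\Phi$ on $b$-bounded systems.
\end{enumerate}
\end{theorem}
\begin{proof}
For 1, let $\F_j$ be the set of fluents of $\Phi_j$. Let the propositional formula
$\mathit{ok}_j$ say that, at all reachable nodes, the propositions for $\live$ and
$\F_j$ encode a label. By Lemmas~\ref{lem:abs}(ii) and~\ref{lem:prop},
$\mathit{ok}_1\land\Phi_1^\circ$ implies $\mathit{ok}_2\limp\Phi_2^\circ$ on
finite Kripke structures. The propositional $\mu$-calculus has the finite model
property \cite{Kozen88}, so the implication is valid. It also has Craig
interpolation \cite{DH00}, so there is an interpolant $\chi$ over the common
propositions. Each $T|d$ satisfies both $\mathit{ok}_j$ and is an abstraction of
$T$. Hence $\chi^\bullet$ is an interpolant for $\Phi_1$ and $\Phi_2$.

For 2, let $\Phi$ be over $\F$, and take new unary fluents
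$\vec R=R_1,\ldots,R_n$. Let $\Named(\vec R)$ say that in all reachable states each
live object is in exactly one $R_i$, each $R_i$ has at most one member, and
\[\begin{array}{l}
\bigwedge_i\forall x.\ \live(x)\land R_i(x)\limp{}\\
\qquad\live(x)\land\BOX\big((\live(x)\limp R_i(x))\land
\forall y.(R_i(y)\limp y=x)\big).
\end{array}\]
This is a $\muLp$ sentence. Suppose that $T$ satisfies it, and let $e_q$ map $i$
to the member of $R_i$ in $q$, if there is one. Then $e_q\cup e_{q'}$ is an
injective function for each reachable transition $q\ra q'$. So the reachable part
of $T$, with the views pulled back along the maps $e_q$, is an abstraction of $T$.

Obtain $\Phi^{\vec R}$ from $\Phi^\circ$ by replacing $\live_i$ with
$\exists x.R_i(x)$ and $F_{i_1\ldots i_r}$ with
$\exists\vec x.F(\vec x)\land\bigwedge_jR_{i_j}(x_j)$. This sentence has no
quantification across situations. By Lemma~\ref{lem:prop}, it is equivalent to
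$\Phi$ on the $b$-bounded systems that satisfy $\Named(\vec R)$. With a second copy
$\vec R'$ of the fluents, we therefore have
\[
\Named(\vec R)\land\Phi^{\vec R}\ \models_b\ \Named(\vec R')\limp\Phi^{\vec R'} .
\]
Let $\Theta\in\muL$ be an interpolant, and let $T$ be $b$-bounded. Take a finite
abstraction $K$ of $T$ over $\F$. The system $T_K$ of Lemma~\ref{lem:abs}, with
each $R'_i$ equal to $R_i$, satisfies both $\Named$ sentences. On $T_K$, both
sides of the entailment thus have the truth value of $\Phi$, and so does $\Theta$.
By Lemma~\ref{lem:prop}, $T$ and $T_K$ agree on $\Phi$ and on $\Theta$. \qed
\end{proof}

So, on $b$-bounded systems, every fragment of $\muL$ that contains $\muLp$ and has
interpolation is as expressive as $\muL$. In particular, interpolation fails for
$\muLp$ when $b\ge2$, and for $\muLk{k}$ when $b\ge k+3$.

\section{Related Work}\label{sec:related}

Persistence-preserving quantification and its bisimulation come from work on
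data-centric dynamic systems \cite{BCDDM13}, and were brought to the situation
calculus in \cite{DLP16}. The abstraction by reuse of objects in
Lemma~\ref{lem:abs} is essentially that of these papers and of \cite{BLP14}; the
idea goes back to register automata \cite{KF94}. It is noted in \cite{DLP16} that,
without persistence, no single finite abstraction need satisfy the same formulas
as the system. Lemma~\ref{lem:prop} is compatible with this, since it translates
the formula before evaluating it.

The closest work is that of Calvanese, De Giacomo, Montali and Patrizi. In
\cite{CDMP16,CDMP18}, they prove the collapse of the bisimulations on generic
systems and show that $\muL$ can be verified over bounded theories, using an
abstraction that depends on the number of variables. The set $\Omega$ in
Lemma~\ref{lem:prop} plays the role of that larger domain. Our results do not
contradict the collapse: the systems of Section~\ref{sec:two} can be separated in
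$\muLp$, by a sentence that depends on $H$. They show that ``same expressive
power'' cannot in general be read as the existence of a translation, and
Theorem~\ref{th:transparent} gives a setting in which it can. The same authors
show that first-order LTL is undecidable over bounded systems and is not captured
by $\muL$ \cite{CDMP18}, and that its persistence-preserving fragment is decidable
\cite{CDMP22}. Theorem~\ref{th:normal} and Corollary~\ref{cor:b} locate the
persistent linear-time properties, as defined here: for each $b\ge2$, all of them
are in $\muL$, but not all are in $\muLp$.

Klin and {\L}e{\l}yk \cite{KL19} study $\mu$-calculi with atoms. They separate the
scalar calculus from the vectorial one, whose fixpoints can pass atoms from one
iteration to the next, and show that neither expresses the existence of a path on
which no atomic predicate repeats. Their calculi have no persistence guards, so
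even the scalar one corresponds to $\muL$, and their theorems fix no bound on the
atoms in a state. Our separation is below the scalar calculus and holds with two
live objects. That scoped variables are weaker than reassignable registers is
also known for expressions on data words \cite{LTV15}, and
Lemma~\ref{lem:anchor} is in that spirit. It does not suffice for
Theorem~\ref{th:main}, where a single object may survive the whole run; the jumps
in height and the game on conflicts deal with this case.

The hidden parity in Theorem~\ref{th:count} follows the method of Cai, F\"urer and
Immerman \cite{CFI92}. Characterizing a logic as the least extension of another
that has interpolation is an idea we take from ten Cate \cite{tenCate05}.

\section{Conclusion}\label{sec:conclusion}

We have shown that persistence restricts what can be specified about bounded
action theories with hidden fluents, as soon as two live objects can look alike
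to the formula. For each bound, dropping it restores two features of the
propositional $\mu$-calculus, namely that it subsumes CTL$^*$, here in its
persistent form, and that it has interpolation. Since verification stays decidable
\cite{CDMP18}, this speaks for $\muL$ as the specification language for such
theories.

Two questions remain open. One is the exact number of exempt variables needed for
bound $b$, which we have placed between $b-2$ and $2b$. The other is whether one
can decide, given $b$ and a $\muL$ sentence, if the sentence has a $\muLp$
equivalent on $b$-bounded systems.

\end{document}
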